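\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\tO}{\tilde{O}}
\newcommand{\TLS}{T_{\mathrm{LS}}}

\title{A short analysis of quantum pricing for the simplex method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nannicini's theorem on quantum pricing in the
simplex method. Append to a column of the tableau one coordinate that is a
few times larger than its norm. Two measurement probabilities then determine
both the norm and the reduced cost, including its sign. As a result, a single
subroutine checks optimality, finds an entering column and implements the
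steepest edge rule. The two probabilities can be obtained from any quantum
linear system algorithm, or without one, from a product of two reflections
whose analysis is a telescoping sum. The only results used without proof are
amplitude amplification and amplitude estimation. We recover every running
time in the theorem and remove its overhead for steepest edge.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Each iteration of the simplex method begins with pricing: one must find a
column with negative reduced cost, or conclude that the basis is optimal. The
main theorem of \citet[Thm.~1]{nannicini} bounds the time that a quantum
computer needs for this step. This paper gives a simpler proof of that
theorem. The ratio test, which is the subject of a separate theorem there, is
not considered.

The difficulty is easy to describe. A reduced cost has the form
$c_k-c_B^\top u$, where $u$ solves a linear system. A quantum linear system
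algorithm (QLSA) returns a state proportional to $u$, and such a state
records neither the length nor the sign of $u$. The original proof deals with
the sign by interference, for which it must know the global phase of the
solver. For steepest edge it recovers the length with a separate norm
estimation algorithm. We recover both at once from the line through $(u,t)$,
for a known number $t$ of the right size.

\paragraph{Our results.}
Consider $\min\{c^\top x: Ax=b,\ x\ge0\}$, where $A\in\R^{m\times n}$ has at
most $d_c$ nonzeros in each column. Let $B$ be a basis and $N$ its
complement. Let $d$ be the larger of $d_c$ and the maximum number of nonzeros
in a row of $A_B$. As in \citet{nannicini}, the data are scaled so that
$\|c_B\|=1$, $\|A_B\|\le1$ and $\|A_B^{-1}\|\le\kappa$, with $\kappa$ known,
and $\TLS=\TLS(A_B,A_N,\epsilon/2)$ is the cost of a QLSA call (see
Sect.~\ref{sec:prelim}). For $k\in N$ put
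\[
u_k=A_B^{-1}A_k,\qquad
\rho_k=\frac{c_k-c_B^\top u_k}{\|(u_k,c_k)\|},\qquad
\sigma_k=\frac{c_k-c_B^\top u_k}{\|u_k\|}.
\]
These are Nannicini's normalized reduced cost and steepest edge price. Their
minima over $N$ are denoted $\rho_*$ and $\sigma_*$.

\begin{theorem}
\label{thm:main}
Let $0<\epsilon\le1$. A quantum algorithm can perform each of the following
tasks with probability at least $2/3$.
\begin{enumerate}
\item[(i)] Either declare the basis optimal, in which case
$\rho_*\ge-\epsilon$, or return $k\in N$ with $\rho_k<-\epsilon/2$.
\item[(ii)] Return $k\in N$ with $\sigma_k\le\sigma_*+\epsilon(1+|\sigma_*|)$.
\end{enumerate}
For both tasks the running time is
\begin{enumerate}
\item[(a)] $\tO(\frac1\epsilon\sqrt n\,\TLS)$, given any QLSA;
\item[(b)] $\tO(\frac1\epsilon\kappa d^{1.5}n\sqrt m)$ in the gate model
without quantum RAM (QRAM);
\item[(c)] $\tO(\frac1\epsilon\kappa\sqrt{mn})$ if the data are stored in QRAM.
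\end{enumerate}
\end{theorem}

Bounds (a) and (c) are those of the original theorem. Its gate model bounds
are $\tO(\frac1\epsilon\kappa d\sqrt n(d_cn+dm))$ and, when $n/m\ge2d/d_c$,
$\tO(\frac1\epsilon\kappa d^{1.5}\sqrt{d_c}\,n\sqrt m)$. Both follow from
(b), because
\[
d\sqrt n\,(d_cn+dm)\ \ge\ 2d^{1.5}\sqrt{d_c}\,n\sqrt m\ \ge\ d^{1.5}n\sqrt m .
\]
For task (ii) the original theorem allows an extra factor
$c_{\max}=\max_j c_j$, which we do not need.

Sect.~\ref{sec:lit} discusses earlier work, and Sect.~\ref{sec:pricing}
matches our tolerances with the original ones. Sect.~\ref{sec:overview} gives
the model and the idea. The subroutines are in Sect.~\ref{sec:details}, their
cost with QRAM is in Sect.~\ref{sec:qram}, and Sect.~\ref{sec:future} lists
two questions. All proofs are in the appendix.

\section{Comparison with earlier work}
\label{sec:lit}

The only proof of the pricing theorem that we know of is Nannicini's;
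\citet{ammann} give explicit gate counts for his subroutines. We keep three
features of it: a quantum search over the columns, the division of the
columns into groups when there is no QRAM, and one extra coordinate in the
linear system, which in his proof holds $c_k$. Table~\ref{tab:compare} shows
what is replaced.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{|p{1.25in}|p{2.8in}|p{1.6in}|}
\hline
Step & \citet{nannicini} & This paper\\
\hline
Sign of the reduced cost & Interference and two one-sided sign tests; the
phase of the QLSA must be tracked & The positive square root in
\eqref{eq:invert}\\
\hline
Steepest edge & Norm estimation \citep{cgj}, rescaling of amplitudes, and a
pairwise comparator & The same subroutine, with another denominator\\
\hline
Choice of column & Search with a bounded-error oracle, an emptiness test, and
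approximate minimum finding & One binary search\\
\hline
Explicit running times & The solvers of \citet{cks} and \citet{cgj}, which use
variable-time amplitude amplification & The telescoping sum
\eqref{eq:telescope}\\
\hline
\end{tabular}
\end{table}

The closest technique is that of \citet{dalzell}, who builds on \citet{lin}.
He appends an adjustable coordinate $t$ to a linear system, projects onto a
kernel containing the augmented solution, and estimates the norm of the
solution from the probability that we call $p_t$. The scan over powers of two
is also his. Related constructions appear in \citet{ito} and \citet{berry};
the latter paper and \citet{bravo} study solvers with square-root dependence
on sparsity. Recovering a sign by adding a known shift is a familiar device,
see e.g.\ \citet{manzano}.

Our two reflections form a walk of the type introduced by \citet{szegedy}.
Its analysis combines the identity behind the effective spectral gap lemma
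\citep{lee} with the usual proof of von Neumann's mean ergodic theorem.
Minimum finding \citep{durr} from numerical estimates is known
\citep{chen,bae}; we prove the crude version that we need. Our contribution
is the reduction of all the pricing tasks to two probabilities, and the short
proof that results.

\section{Overview of the pricing step}
\label{sec:pricing}

The reduced cost of column $k$ is $c_k-c_B^\top u_k$, and the simplex method
stops when no reduced cost is negative. Task (i) uses the tolerance of
Nannicini's optimality test. His column search returns $k$ with
$\rho_k<-\epsilon$, and is guaranteed to do so when $\rho_*<-2.2\epsilon$;
task (i) with parameter $2\epsilon$ achieves this too. His steepest edge
guarantee is printed as $\sigma_k\le(1+\epsilon)\sigma_*+\epsilon$. No column
can satisfy this when $\sigma_*<-1$, so we read the relative error as
$\epsilon|\sigma_*|$, which gives task (ii).

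We assume that $A$ has no zero column, since the reduced cost of such a
column does not depend on the basis. To treat both prices together, write
\[
s_k=\frac{c_k-c_B^\top u_k}{\|(u_k,w_k)\|},\qquad
w_k=c_k\ \text{ for task (i)},\qquad w_k=0\ \text{ for task (ii)}.
\]
Dividing $A_k$ and $c_k$ by $\|A_k\|$ does not change $s_k$. We therefore
take $\|A_k\|=1$ for $k\in N$, so that $1\le\|u_k\|\le\kappa$. The column
norms are computed once, and the division is done when the data are read.

\section{Quantum pricing: overview}
\label{sec:overview}

\subsection{Preliminaries}
\label{sec:prelim}

Norms are Euclidean or spectral, and $(x,y)$ denotes $x$ stacked on $y$.
Running time means the number of basic gates. The notation $\tO$ hides
polynomials in $\log n$, $\log\kappa$, $\log\frac1\epsilon$ and the bit
length of an input entry. Arithmetic and rotations use $\tO(1)$ bits, which
makes their total error negligible. Measurements inside a subroutine are
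deferred, so that it is a unitary circuit.

We use the following result, in which the error probability has been reduced
by repetition.

\begin{theorem}[{\citealp[Thms.~3 and 12]{bhmt}}]
\label{thm:bhmt}
Let $U$ be a circuit, and let $E$ be a given event that has probability $P$
when $U\ket0$ is measured. Let $\xi,P_0,\gamma\in(0,\frac12]$.
\begin{enumerate}
\item \emph{Estimation.} With $O(\xi^{-1}\log\frac1\gamma)$ calls to $U$ and
$U^\dagger$ one can compute a number that is within $\xi$ of $P$ with
probability at least $1-\gamma$.
\item \emph{Amplification.} With $O(P_0^{-1/2}\log\frac1\gamma)$ calls one
obtains either a failure flag or a sample of the outcome conditioned on $E$.
If $P\ge P_0$, failure has probability at most $\gamma$.
\end{enumerate}
Up to logarithmic factors, the other work per call is a test for $E$ and a
reflection about $\ket0$.
\end{theorem}

\paragraph{Loading data.}
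Reading a table with $L$ entries in superposition costs $\tO(1)$ with QRAM.
Without QRAM it costs $\tO(L)$, using one multiply controlled NOT for each
stored bit. States are prepared in the usual way \citep{gr,kp}. Put the
squared entries of a unit vector at the leaves of a binary tree, and the
subtree sums at the inner nodes. Create the bits of the index one at a time,
each by a rotation whose angle is read from the tree, and then read the sign.
Only nonzero nodes are stored. Thus a member of a family of vectors, chosen
by a control register, is prepared by $\tO(1)$ reads from a table whose size
is the total number of nonzeros, up to a logarithmic factor.

\paragraph{The quantity $\TLS$.}
We follow the accounting of the original proof. There $\TLS$ pays for a solve
with matrix $\operatorname{diag}(A_B,1)$, to precision a constant multiple of
$\epsilon$, where the right-hand side is a column selected by a register and
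extended by one entry. The cost of reading $c_k$ and preparing
$(c_B,1)/\sqrt2$ is absorbed in $\TLS$. These conventions concern only
bound~(a). In (b) and (c) we count these costs explicitly.

\subsection{High-level description}
\label{sec:idea}

Fix $k$, and write $r=\|u_k\|$ and $g=c_B^\top u_k$, so that $|g|\le r$.
Consider the unit vectors
\[
\psi_{k,t}=\frac{(u_k,t)}{\sqrt{r^2+t^2}},\qquad
v_1=(0,\dots,0,1),\qquad v_2=\frac{(c_B,1)}{\sqrt2}
\]
in $\R^{m+1}$, and the squared overlaps
\[
p_t=(v_1^\top\psi_{k,t})^2=\frac{t^2}{r^2+t^2},\qquad
q_t=(v_2^\top\psi_{k,t})^2=\frac{(g+t)^2}{2(r^2+t^2)}.
\]
If $t>r$ then $g+t>0$, so squaring has lost nothing:
\begin{equation}
\label{eq:invert}
r=t\sqrt{1/p_t-1},\qquad g=t\Bigl(\sqrt{2q_t/p_t}-1\Bigr).
\end{equation}
These formulas are well conditioned when $2r<t<8r$. Such a $t$ can be found
in
\[
\mathcal T=\{1,2,4,\dots,2^{\lceil\log_2(4\kappa)\rceil}\}
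\]
by looking at $p_t$ itself. Since $r$ and $g$ determine $s_k$, this is all
that we need to know about a column.

Let $C$ be a sufficiently large absolute constant. An \emph{overlap test} for
a set $K\subseteq N$ is a circuit that, given $k\in K$, $t\in\mathcal T$ and
$v\in\{v_1,v_2\}$, accepts with probability within $\epsilon/C$ of
$(v^\top\psi_{k,t})^2$. We write $T(K)$ for its cost plus the cost of reading
$c_k$ for $k\in K$.

\section{Details of the quantum subroutines}
\label{sec:details}

\subsection{Estimating the price of a column}
\label{sec:price}

Call a pair $(k,z)$ \emph{accurate} if
$|z-s_k|\le\frac{\epsilon}{10}(1+|s_k|)$. Since $|s_k|\le1+|c_k|$, a
fixed-point number with $\beta=\tO(1)$ bits suffices for $z$.

\begin{algorithm}[ht]
\caption{Estimate a price: \textsc{Price}$(k)$.}
\begin{algorithmic}[1]
\STATE For each $t\in\mathcal T$, estimate to within $\epsilon/C$ the
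acceptance probabilities of the overlap test on $v_1$ and on $v_2$. Call the
estimates $\tilde p_t$ and $\tilde q_t$.
\STATE Take the smallest $t$ with $\tilde p_t\ge9/10$. Compute $\tilde r$ and
$\tilde g$ by substituting $\tilde p_t,\tilde q_t$ in \eqref{eq:invert}.
\STATE Return $z=(c_k-\tilde g)/\|(\tilde r,w_k)\|$, rounded to $\beta$ bits.
(Return $0$ if a step is undefined or overflows.)
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:price}
Given an overlap test for $K$ and any $\gamma\in(0,\frac12]$,
\textsc{Price} can be run in time
$\tO(\frac1\epsilon T(K)\log\frac1\gamma)$ so that, for each $k\in K$, the
pair $(k,z)$ is accurate with probability at least $1-\gamma$.
\end{proposition}

\subsection{Choosing the entering column}
\label{sec:select}

\begin{algorithm}[ht]
\caption{Find a column of nearly minimum price: \textsc{Select}$(K)$.}
\begin{algorithmic}[1]
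\STATE Let $U$ draw $k\in K$ uniformly and output $(k,z)$, where
$z=\textsc{Price}(k)$.
\STATE Run a binary search over the $2^\beta$ possible values of $z$. At
threshold $\lambda$, amplify the event $z\le\lambda$ with $P_0=1/(2|K|)$.
Continue below $\lambda$ if a pair is found, and above $\lambda$ otherwise.
\STATE Among the pairs found, return one with the smallest $z$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:select}
Let $j$ minimize $s_j$ over $K$. Given an overlap test for $K$,
\textsc{Select} takes time $\tO(\frac1\epsilon\sqrt{|K|}\,T(K))$ and, with
probability at least $1-\frac1{3n}$, returns an accurate pair $(k,z)$ with
$z\le s_j+\frac\epsilon{10}(1+|s_j|)$.
\end{proposition}

The complete algorithm partitions $N$ into groups, runs \textsc{Select} on
each group, and keeps the pair $(k,z)$ with the smallest $z$. For task (i) it
declares optimality if $z\ge-3\epsilon/4$, and returns $k$ otherwise. For
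task (ii) it returns $k$.

\begin{proposition}
\label{prop:tasks}
Given overlap tests for the groups $K$ of a partition of $N$, this algorithm
performs tasks (i) and (ii) with probability at least $2/3$, in time
$\tO\bigl(\frac1\epsilon\sum_K\sqrt{|K|}\,T(K)\bigr)$.
\end{proposition}

A QLSA gives an overlap test immediately, because $\psi_{k,t}$ is the
normalized solution of $\operatorname{diag}(A_B,1)\,x=(A_k,t)$. This yields
bound (a). The phase of the solver's output plays no role.

\subsection{An overlap test without a linear system algorithm}
\label{sec:walk}

For the explicit bounds we do not prepare $\psi_{k,t}$ at all. We prepare $v$
and project it onto the kernel of the $m\times(m+1)$ matrix
\[
G=\begin{bmatrix}A_B & -A_k/t\end{bmatrix},
\]
which is spanned by $\psi_{k,t}$. The columns $G_j$ have norm at most $1$.
For each row $i$, choose a set $S_i\subseteq\{1,\dots,m+1\}$ containing its
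support, with all the $S_i$ of the same size $D$. Define isometries $\Phi$ on
$\R^{m+1}$ and $X$ on $\R^m$, both with values in $\R^{m+1}\otimes\R^{m+1}$,
by
\[
\Phi\ket j=\ket j\otimes\Bigl(G_j,\sqrt{1-\|G_j\|^2}\Bigr),\qquad
X\ket i=\frac1{\sqrt D}\sum_{j\in S_i}\ket j\otimes\ket i .
\]
Then $X^\top\Phi=G/\sqrt D$. Put
\[
W=(2\Phi\Phi^\top-I)(I-2XX^\top).
\]
Both $\Phi$ and $X$ are controlled state preparations, and each factor of $W$
is a conditional sign change conjugated by one of them. Let $J$ be the power
of two in $[2\kappa\sqrt D,4\kappa\sqrt D)$, and let
$\ell=\lceil\log_4(C/\epsilon)\rceil$.

\begin{algorithm}[ht]
\caption{Test the overlap with the kernel: \textsc{Overlap}$(k,t,v)$.}
\begin{algorithmic}[1]
\STATE Prepare the state $v$.
\STATE Repeat $\ell$ times, with fresh auxiliary registers: apply $\Phi$; use
Hadamard gates to put a counter in the uniform superposition of
$a\in\{0,\dots,J-1\}$; apply $W^a$; undo the Hadamard gates and the circuit
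for $\Phi$.
\STATE Accept if all the auxiliary registers are zero.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:walk}
\textsc{Overlap} is an overlap test. It prepares $v$ once and uses the
circuits for $\Phi$ and $X$, or their inverses, $\tO(\kappa\sqrt D)$ times.
\end{proposition}

Without QRAM we take $D=d+1$ and groups of at most $m$ columns, so that
loading a group costs no more than loading the basis. This yields bound (b).

\section{Running time with QRAM}
\label{sec:qram}

As in \citet{nannicini}, the QRAM has size $\tO(d_cn)$ and is filled once
with the data and the trees of the columns of $A$. After a pivot, the lists
$B$ and $N$ and the tree of $c_B$ are updated in time $\tO(m)$. The
subroutines are unchanged. We use a single group and $S_i=\{1,\dots,m+1\}$,
so no access to the rows of $A_B$ is needed. This yields bound (c).

\section{Future research}
\label{sec:future}

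Bound (b) should not be read as a speedup for ordinary pricing. The conjugate
gradient method on the normal equations finds $y$ with
$\|A_B^\top y-c_B\|\le\epsilon$ in time $\tO(\kappa d_cm)$. A further
$O(d_cn)$ operations give all the numbers $c_k-y^\top A_k$, and these are
within $\epsilon\|u_k\|$ of the reduced costs. Bound (c) can be sublinear in
the size of $A$, and it would be useful to know whether it is optimal. It is
also natural to ask whether overlap tests lead to an equally short treatment
of the ratio test.

\begin{thebibliography}{99}\small

\bibitem[Ammann et~al.(2023)]{ammann}
Ammann, S., et al. (2023). Realistic runtime analysis for quantum simplex
computation. arXiv:2311.09995.

\bibitem[Bae(2026)]{bae}
Bae, E. (2026). Query-optimal quantum minimum finding from numerical
estimators. arXiv:2611.26606.

\bibitem[Berry et~al.(2026)]{berry}
Berry, D.~W., Rawat, A., Simon, S., and Low, G.~H. (2026). Root-sparsity
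scaling for Hamiltonian simulation, differential equations and linear-system
solvers. arXiv:2610.02939.

\bibitem[Brassard et~al.(2002)]{bhmt}
Brassard, G., H{\o}yer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude
amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74.

\bibitem[Bravo-Prieto et~al.(2026)]{bravo}
Bravo-Prieto, C., Harrow, A.~W., and Kothari, R. (2026). An optimal quantum
linear systems algorithm. arXiv:2609.35660.

\bibitem[Chakraborty et~al.(2019)]{cgj}
Chakraborty, S., Gily\'en, A., and Jeffery, S. (2019). The power of
block-encoded matrix powers: improved regression techniques via faster
Hamiltonian simulation. In \emph{Proc.\ ICALP}.

\bibitem[Chen and de~Wolf(2023)]{chen}
Chen, Y. and de~Wolf, R. (2023). Quantum algorithms and lower bounds for
linear regression with norm constraints. In \emph{Proc.\ ICALP}.

\bibitem[Childs et~al.(2017)]{cks}
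Childs, A.~M., Kothari, R., and Somma, R.~D. (2017). Quantum algorithm for
systems of linear equations with exponentially improved dependence on
precision. \emph{SIAM Journal on Computing}, 46(6):1920--1950.

\bibitem[Dalzell(2024)]{dalzell}
Dalzell, A.~M. (2024). A shortcut to an optimal quantum linear system solver.
arXiv:2406.12086.

\bibitem[D\"urr and H{\o}yer(1996)]{durr}
D\"urr, C. and H{\o}yer, P. (1996). A quantum algorithm for finding the
minimum. arXiv:quant-ph/9607014.

\bibitem[Grover and Rudolph(2002)]{gr}
Grover, L. and Rudolph, T. (2002). Creating superpositions that correspond to
efficiently integrable probability distributions. arXiv:quant-ph/0208112.

\bibitem[Ito and Jeffery(2019)]{ito}
Ito, T. and Jeffery, S. (2019). Approximate span programs.
\emph{Algorithmica}, 81:2158--2195.

\bibitem[Kerenidis and Prakash(2017)]{kp}
Kerenidis, I. and Prakash, A. (2017). Quantum recommendation systems. In
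\emph{Proc.\ ITCS}.

\bibitem[Lee et~al.(2011)]{lee}
Lee, T., Mittal, R., Reichardt, B.~W., \v{S}palek, R., and Szegedy, M.
(2011). Quantum query complexity of state conversion. In \emph{Proc.\ FOCS}.

\bibitem[Lin and Tong(2020)]{lin}
Lin, L. and Tong, Y. (2020). Optimal polynomial based quantum eigenstate
filtering with application to solving quantum linear systems.
\emph{Quantum}, 4:361.

\bibitem[Manzano et~al.(2023)]{manzano}
Manzano, A., Musso, D., and Leitao, \'A. (2023). Real quantum amplitude
estimation. \emph{EPJ Quantum Technology}, 10:2.

\bibitem[Nannicini(2024)]{nannicini}
Nannicini, G. (2024). Fast quantum subroutines for the simplex method.
\emph{Operations Research}, 72(2):763--780. arXiv:1910.10649.

\bibitem[Szegedy(2004)]{szegedy}
Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. In
\emph{Proc.\ FOCS}.

\end{thebibliography}

\appendix
\section{Proofs}

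\subsection{Proofs from Section~\ref{sec:price}}

\begin{proof}[Proof of Prop.~\ref{prop:price}]
Run each of the $2|\mathcal T|=\tO(1)$ estimations with failure probability
$\gamma/(2|\mathcal T|)$. Thm.~\ref{thm:bhmt} gives the running time. With
probability at least $1-\gamma$, every $\tilde p_t$ and $\tilde q_t$ is
within $2\epsilon/C\le1/100$ of $p_t$ and $q_t$ respectively. Assume that
this is the case.

We have $p_t\le4/5$ for $t\le2r$, and $p_t\ge16/17$ for $t\ge4r$. Since
$1\le r\le\kappa$, the set $\mathcal T$ meets $[4r,8r)$. Hence the chosen $t$
exists and satisfies $2r<t<8r$. In particular $g+t>t/2$, so
\eqref{eq:invert} holds and
\[
(p_t,q_t)\in\bigl[\tfrac45,\tfrac{64}{65}\bigr]\times\bigl[\tfrac1{10},1\bigr].
\]
The functions $\sqrt{1/p-1}$ and $\sqrt{2q/p}$ have bounded derivatives on
this rectangle enlarged by $1/100$ on each side. As $t<8r$, it follows that
\[
|\tilde r-r|\le\xi r,\qquad|\tilde g-g|\le\xi r,\qquad
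\text{where }\xi=O(\epsilon/C).
\]
Put $h=\|(r,w_k)\|\ge r$ and $\tilde h=\|(\tilde r,w_k)\|$. Then
$|\tilde h-h|\le|\tilde r-r|\le\xi h$, and before rounding
\[
|z-s_k|=\frac{|(g-\tilde g)+s_k(h-\tilde h)|}{\tilde h}
\le\frac{\xi}{1-\xi}\,(1+|s_k|).
\]
For large $C$ we have $\xi/(1-\xi)\le\epsilon/20$. Rounding to within
$\epsilon/20$ leaves the pair accurate.
\end{proof}

\subsection{Proofs from Section~\ref{sec:select}}

\begin{proof}[Proof of Prop.~\ref{prop:select}]
Run each of the at most $\beta+1$ amplifications with failure probability
$1/(6n(\beta+1))$. Together they make at most $M=\tO(\sqrt{|K|})$ calls to
$U$ and $U^\dagger$. Use $\gamma=(20nM)^{-2}$ in Prop.~\ref{prop:price}. This
gives the running time.

Project $U\ket0$ onto the accurate pairs and normalize. The resulting vector
has inner product at least $\sqrt{1-\gamma}$ with $U\ket0$, so their distance
is at most $\sqrt{2\gamma}$. Following $U$ by a rotation in the plane of
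these two vectors gives a unitary $U'$ that outputs only accurate pairs and
satisfies $\|U'-U\|\le\sqrt{2\gamma}$. Replacing $U$ by $U'$ in all calls
changes any probability by at most $2M\sqrt{2\gamma}<1/(6n)$. It therefore
suffices to show that the algorithm with $U'$ fails with probability at most
$1/(6n)$.

Under $U'$, column $j$ appears with probability at least
$(1-\gamma)/|K|\ge P_0$. Let $\lambda_*$ be the largest value of $z$ that can
appear with it. By accuracy, $\lambda_*\le s_j+\frac\epsilon{10}(1+|s_j|)$.
For $\lambda\ge\lambda_*$ the event $z\le\lambda$ has probability at least
$P_0$. So, except with probability $1/(6n)$, every tested threshold
$\lambda\ge\lambda_*$ yields a pair. The binary search can then discard
$\lambda_*$ only by finding a pair with $z\le\lambda_*$, and every pair that
it finds is accurate.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tasks}]
Sum the running times of Prop.~\ref{prop:select}. There are at most $n$
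groups, so with probability at least $2/3$ all the calls succeed. Writing
$s_*=\min_{j\in N}s_j$, the pair that is kept then satisfies
\begin{equation}
\label{eq:sandwich}
s_k-\tfrac\epsilon{10}(1+|s_k|)\ \le\ z\ \le\ s_*+\tfrac\epsilon{10}(1+|s_*|).
\end{equation}
For task (i), the Cauchy--Schwarz inequality gives
$|\rho_j|\le\|(-c_B,1)\|=\sqrt2$ for all $j$. Both error terms in
\eqref{eq:sandwich} are therefore less than $\epsilon/4$. If
$z\ge-3\epsilon/4$ then $\rho_*\ge-\epsilon$, and otherwise
$\rho_k<-\epsilon/2$.

For task (ii), let $\Delta=\sigma_k-\sigma_*\ge0$. Then \eqref{eq:sandwich}
gives $\Delta\le\frac\epsilon{10}(2+2|\sigma_*|+\Delta)$, so
$\Delta\le\epsilon(1+|\sigma_*|)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:walk}}

\begin{proof}[Proof of Prop.~\ref{prop:walk}]
The circuit uses controlled-$W$ fewer than $\ell J=\tO(\kappa\sqrt D)$ times.
On the branch where its auxiliary registers end in zero, one repetition
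applies
\[
F=\frac1J\sum_{a=0}^{J-1}\Phi^\top W^a\Phi .
\]
The acceptance probability is thus $\|F^\ell v\|^2$. Write $\psi=\psi_{k,t}$.
Since $X^\top\Phi\psi=G\psi/\sqrt D=0$, both factors of $W$ fix $\Phi\psi$.
Hence $F\psi=F^\top\psi=\psi$, and $F$ maps $\psi^\perp$ into itself.

Let $x\in\psi^\perp$. As $\psi$ spans the kernel of $G$, we can write
$x=G^\top y$, and then $\|x\|\ge\|A_B^\top y\|\ge\|y\|/\kappa$. From
$(I-2XX^\top)Xy=-Xy$ we get
\[
(I-W)Xy=2\Phi\Phi^\top Xy=\frac2{\sqrt D}\,\Phi x .
\]
The sum defining $Fx$ now telescopes:
\begin{equation}
\label{eq:telescope}
\|Fx\|=\frac{\sqrt D}{2J}\,\bigl\|\Phi^\top(I-W^J)Xy\bigr\|
\le\frac{\sqrt D}{J}\,\|y\|\le\frac{\|x\|}2 .
\end{equation}
Decomposing $v$ along $\psi$ and $\psi^\perp$ gives
$0\le\|F^\ell v\|^2-(v^\top\psi)^2\le4^{-\ell}\le\epsilon/C$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:intro}}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
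By Prop.~\ref{prop:tasks}, it remains to choose the groups and bound $T(K)$.

(a) Use the single group $N$. Apply the QLSA to
$\operatorname{diag}(A_B,1)\,x=(A_k,t)$ with precision $\epsilon/(2C)$. If
the solver has a success flag, run it $O(\log(C/\epsilon))$ times and keep
the first success. The resulting state is within trace distance $\epsilon/C$
of $\psi_{k,t}$. Apply the inverse of the circuit that prepares $v$, and
accept on the outcome zero. This is an overlap test with $T(N)=\tO(\TLS)$.

(b) Divide $N$ into at most $n/m$ groups of at most $m$ columns. Let $S_i$
consist of $m+1$ and the support of row $i$ of $A_B$, padded to $d$ indices,
so that $D=d+1$. For a group $K$, the columns of $A_B$ and $A_K$, their costs
and the sets $S_i$ fit in a table of size $\tO(dm)$. Thus $\Phi$, $X$, the
preparation of $v$ and the reading of $c_k$ each cost $\tO(dm)$.
Prop.~\ref{prop:walk} gives $T(K)=\tO(\kappa d^{1.5}m)$, and the total is
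\[
\tO\Bigl(\frac1\epsilon\cdot\frac nm\cdot\sqrt m\cdot\kappa d^{1.5}m\Bigr)
=\tO\Bigl(\frac1\epsilon\,\kappa d^{1.5}n\sqrt m\Bigr).
\]

(c) Use the single group $N$ and $S_i=\{1,\dots,m+1\}$. Then $X$ prepares a
uniform superposition. The map $\Phi$ is one rotation, determined by
$\|G_j\|$, followed by the controlled preparation of a stored column. These
operations, the preparation of $v$ and the reading of $c_k$ each cost
$\tO(1)$. Prop.~\ref{prop:walk} gives $T(N)=\tO(\kappa\sqrt m)$, and the
total is $\tO(\frac1\epsilon\kappa\sqrt{mn})$.
\end{proof}

\end{document}
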